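\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Risk-sensitive control through a logistic equation]
{Risk-sensitive control of reflected diffusions in the orthant through a logistic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Gauttam, Suresh Kumar and Pal on the ergodic risk-sensitive control of a nondegenerate diffusion with bounded coefficients, reflected in the orthant along a $C^2$ oblique field. For a near monotone cost, the optimal value is an eigenvalue of the HJB equation, with a positive eigenfunction whose minimizing selectors are optimal. If all stationary Markov controls are also recurrent, no smaller eigenvalue has a positive eigenfunction.
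\end{abstract}

\maketitle

\section{Introduction and Problem Description}

This paper concerns ergodic risk-sensitive control of a reflected diffusion in the orthant. Assuming a near monotone cost and recurrent dynamics, Gauttam, Suresh Kumar and Pal \cite[Theorem 3.2]{GKP} identify the optimal value $\beta$ as an eigenvalue of the Hamilton--Jacobi--Bellman (HJB) equation and show that minimizing selectors are optimal. We prove this theorem with one fixed point and one passage to the limit.

The idea is to replace the term $ru$ of the HJB equation by a logistic term $ru(1-u)$. Solutions then lie between $0$ and $1$, so they are easy to construct on bounded domains. Their normalized limit either solves the HJB equation at $\beta$, or is a bounded positive subsolution at a level above $\beta$. The definition of $\beta$ excludes the second case. Recurrence turns out to be needed only for the uniqueness assertion.

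The proof in \cite{GKP} goes through a discounted problem, its dynamic programming principle, a singular parabolic equation and five successive limits. The other usual route uses nonlinear Kre\u{\i}n--Rutman theory on bounded domains, see \cite{Bi,ABS} and the survey \cite{BB}. None of these tools is needed here. The orthant problem is also studied in \cite{Pr}. In $\mathbb R^d$, recurrence is dispensed with in \cite{AB1}, where optimality among all admissible controls requires a bounded cost and a restriction on the outward drift.

Two ingredients of our construction come from the theory of generalized principal eigenvalues: the link between logistic equations and bounded subsolutions, and the device of producing positive solutions by moving a source to infinity. See \cite{BHR,BR}, and \cite{AB2} for the resulting half-line of eigenvalues of HJB operators. The final verification argument is that of \cite{GKP}.

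The rest of this section describes the model and the standard results we use. Section 2 solves the logistic equation. Its one technical step is an estimate up to the edges of the orthant, at a point where \cite{GKP} quotes interior estimates, and we prove it in full. Section 3 contains the main result, Theorem \ref{main}.

\medskip

Let $D=(0,\infty)^d$ and let $U$ be a compact metric space, for instance a space of relaxed controls. The state process takes values in $\overline D$ and satisfies
\begin{equation}\label{state}
dX_t=b(X_t,v_t)\,dt+\sigma(X_t)\,dW_t-\gamma(X_t)\,d\xi_t,\qquad X_0=x .
\end{equation}
Here $W$ is a Wiener process, and $\xi$ is continuous and nondecreasing, starts at $0$, and increases only when $X\in\partial D$. An admissible control $v$ is a measurable nonanticipative $U$-valued process. The running cost is $r:\overline D\times U\to[0,\infty)$. We assume the following throughout.

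\smallskip
\noindent{\bf (A1)} The functions $b$ and $r$ are continuous, and Lipschitz in $x$ uniformly in $v$. Moreover $b$ and $\sigma$ are bounded, $\sigma\in C^2(\overline D)$, and $a=\sigma\sigma^{\top}$ is uniformly elliptic.

\smallskip
\noindent{\bf (A2)} $\gamma\in C_b^2(\mathbb R^d;\mathbb R^d)$, and there is $\eta>0$ such that $\gamma_i(x)\le-\eta$ whenever $x\in\overline D$ and $x_i=0$.

\smallskip
\noindent After rescaling $\xi$ we may suppose that $|\gamma|\le1$.

\begin{remark}
These conditions follow from those of \cite{GKP}. There $\gamma\cdot n_m\ge\eta$ is imposed for the outer normals $n_m$ of smooth domains $D_m$ shrinking to $\overline D$. If $x\in\overline D$ and $x_i=0$, the points of $\overline D_m$ nearest to $x-e_i$ tend to $x$ and their normals tend to $-e_i$. This gives (A2).

We omit condition (A2)(ii) of \cite{GKP}. It requires $M\gamma$ to be normal to every face, for some continuous positive definite matrix field $M$. For $d\ge2$ this would force $\gamma(0)=0$, contrary to obliqueness.
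\end{remark}

\subsection{Ergodic cost criterion}
Fix $\theta>0$ and $x_0\in D$, and put
\[
\rho^v(x)=\limsup_{T\to\infty}\frac1{\theta T}\ln E^v_x\Big[e^{\theta\int_0^T r(X_t,v_t)\,dt}\Big],
\qquad \beta=\inf_{x\in\overline D}\ \inf_{v\ \mathrm{admissible}}\rho^v(x)\ge0 .
\]
With $Lu=\frac12\operatorname{trace}(a\nabla^2u)$, the HJB equation is
\begin{gather}
Lu+\min_{v\in U}\big[b(x,v)\cdot\nabla u+\theta r(x,v)u\big]=\theta\rho u\quad\text{in }D,\label{hjb}\\
\gamma\cdot\nabla u=0\ \text{ on }\partial D,\qquad u(x_0)=1.\label{bc}
\end{gather}
Solutions are taken in $W^{2,p}_{loc}(\overline D)$ for some $p>d$. This means that $u\in W^{2,p}(D\cap B)$ for every ball $B$, so that $u\in C^1(\overline D)$. A stationary Markov control is a Borel map $\overline D\to U$. It is a minimizing selector if it attains the minimum in the equation at each $x$. Such selectors exist by the measurable selection theorem.

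\subsection{Properties of the controlled process}
As in \cite{GKP}, we take as known that \eqref{state} has a weak solution for every stationary Markov control and every $x$. Under (A1) and (A2) this follows from \cite[Case 1]{DI} by localization and Girsanov's theorem.

The occupation times formula for the semimartingale $X^i$ gives $\int_0^\infty I_{\{X^i_t=0\}}a_{ii}(X_t)\,dt=0$. Hence $X$ spends zero time on $\partial D$.

\begin{lemma}\label{ito}
Let $u\in W^{2,p}_{loc}(\overline D)$, $p>d$. Suppose that $\gamma\cdot\nabla u=0$ on $\partial D$ and that $Lu=f$ a.e., with $f\in C(\overline D)$. Then, under any admissible control,
\[
du(X_t)=\big[f(X_t)+b(X_t,v_t)\cdot\nabla u(X_t)\big]dt+\nabla u(X_t)\cdot\sigma(X_t)\,dW_t .
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a smooth probability density with compact support in $D$. Put $u_\varepsilon(x)=\int u(x+\varepsilon z)\psi(z)\,dz$, which is smooth near $\overline D$, and define $f_\varepsilon$ likewise. Since $a$ is locally Lipschitz, on bounded subsets of $\overline D$ we have
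\[
|Lu_\varepsilon-f_\varepsilon|(x)\le C\varepsilon\int|\nabla^2u(x+\varepsilon z)|\psi(z)\,dz\le C\varepsilon^{1-d/p}.
\]
Thus $(u_\varepsilon,\nabla u_\varepsilon,Lu_\varepsilon)\to(u,\nabla u,f)$ locally uniformly on $\overline D$. Apply It\^o's formula to $u_\varepsilon$ up to the exit time from a ball and let $\varepsilon\to0$. The $d\xi$ term vanishes in the limit.
\end{proof}

\subsection{Notation and standard results}
We write $B(x,s)$ for an open ball, $B_R=B(0,R)$, and $[f]_{x,s}$ for the mean $\big(|B(x,s)|^{-1}\int_{B(x,s)}|f|^p\big)^{1/p}$, where $p>d$. Besides maximum principles, we use the following results from \cite{GT}. In (F1) and (F2), $z\in W^{2,p}(B(x,s))$, and $C$ is uniform over balls contained in a fixed bounded subset of $D$.

\smallskip
\noindent{\bf (F1)} (Interior regularity: Theorems 9.11 and 9.19, with Sobolev embedding.)
\[
s|\nabla z(x)|+s^2[\nabla^2z]_{x,s/2}\le C\Big(\sup_{B(x,s)}|z|+s^2[Lz]_{x,s}\Big).
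\]
If $Lz$ is locally Lipschitz, then $z\in W^{3,p}_{loc}$.

\smallskip
\noindent{\bf (F2)} (Interior Harnack inequality: Corollary 9.25, with Theorem 9.11.) If $z\ge0$ and $|Lz|\le\Lambda(z+|\nabla z|)$, then $\sup_{B(x,s/2)}z+s|\nabla z(x)|\le C_\Lambda z(x)$.

\smallskip
\noindent{\bf (F3)} (Schauder theory: Theorems 6.30 and 6.31 and the remarks following them.) Let $\Omega$ be a smooth bounded domain with $\overline\Omega\subset D$, and let $\tilde\gamma$ be a $C^2$ field pointing strictly outward on $\partial\Omega$. For $f\in C^{1/2}(\overline\Omega)$, the problem $z-Lz=f$ in $\Omega$, $\tilde\gamma\cdot\nabla z=0$ on $\partial\Omega$, has a unique solution $z\in C^{2,1/2}(\overline\Omega)$, and $\|z\|_{C^{2,1/2}}\le C\|f\|_{C^{1/2}}$.

\smallskip
\noindent{\bf (F4)} (Schaefer's theorem: Theorem 11.3.) A continuous compact self-map $T$ of a Banach space has a fixed point if the solutions of $z=tTz$, $0\le t\le1$, form a bounded set.

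\section{Analysis of the Logistic Equation}

In this section we solve, for $u$ and an unknown constant $\kappa\ge0$,
\begin{equation}\label{log}
Lu+\min_{v\in U}\big[b(x,v)\cdot\nabla u+\theta r(x,v)(1-\kappa u)u\big]=\theta(\rho+\kappa)u .
\end{equation}
For $\kappa=0$ this is the HJB equation.

\begin{lemma}\label{mart}
Let $u\ge0$ solve \eqref{log} in $D$ together with \eqref{bc}. Then $u>0$ on $\overline D$. The process
\[
Z_t=u(X_t)\exp\Big(\theta\int_0^t\big[r(X_s,v_s)(1-\kappa u(X_s))-\rho-\kappa\big]ds\Big)
\]
is a local submartingale under every admissible control, and a supermartingale under every minimizing selector of \eqref{log}.
\end{lemma}

\begin{proof}
By Lemma \ref{ito}, the drift of $Z$ is a positive multiple of the excess of the bracket in \eqref{log} over its minimum. So it is nonnegative. Under a selector it vanishes, and $Z$ is a nonnegative local martingale, hence a supermartingale.

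By (F2), $u>0$ in $D$. If $u(x)=0$ for some $x\in\partial D$, then $Z\equiv0$ under a selector started at $x$. So $X$ never leaves $\partial D$, although it spends zero time there.
\end{proof}

We next round off the orthant. The function $\varphi(x)=(\sum_i1/x_i)^{-1}$ is smooth and concave on $D$, with $\partial_i\varphi=(\varphi/x_i)^2$ and $\sum_i\varphi/x_i=1$. By (A2), $\gamma_i(x)\le-\eta+Cx_i$. Hence
\[
1/d\le\sum_i\partial_i\varphi\le1,\qquad -\gamma\cdot\nabla\varphi\ge\eta/d-C\varphi .
\]
Put
\[
\delta_n(x)=\varphi(x)-n^{-3}(1+|x|^2),\qquad \Omega_n=\{x\in D:\delta_n(x)>0\}.
\]
We consider only large $n$. The $\Omega_n$ are smooth bounded convex domains increasing to $D$, with $\overline\Omega_n\subset D$, and they contain $x_0$ and $(2n,\dots,2n)$. On $D\cap B_{2n}$, the function $\delta_n-\varphi$ and its gradient are $O(1/n)$. So there is $c\in(0,\frac18]$, independent of $n$, such that on $\overline\Omega_n\cap B_{2n}$
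\begin{equation}\label{geo}
|\nabla\delta_n|\le2,\qquad \sum_i\partial_i\delta_n\ge c,\qquad
-\gamma\cdot\nabla\delta_n\ge c\ \text{ wherever }\delta_n\le c .
\end{equation}
Take a smooth $\chi_n$ with values in $[0,1]$, equal to $0$ on $B_n$ and to $1$ outside $B_{2n}$. The field $\gamma^n=(1-\chi_n)\gamma-\chi_n\nabla\delta_n$ points strictly outward on $\partial\Omega_n$.

If $q\in C^2(\overline\Omega_n)$ and $\gamma^n\cdot\nabla q=0$ on $\partial\Omega_n$, then
\begin{equation}\label{ext}
\nabla q=0\ \text{ and }\ Lq\ge0\quad\text{at every minimum point of $q$ in }\overline\Omega_n .
\end{equation}
Indeed, at a boundary minimum both the tangential and the oblique derivatives vanish. The quadratic form $\nabla^2q$ is then nonnegative on a half-space of directions, hence on all directions.

\begin{lemma}\label{fixed}
For every $\rho\ge0$ there is $q\in C^2(\overline\Omega_n)$ with $0<q\le1$, $\gamma^n\cdot\nabla q=0$ on $\partial\Omega_n$, and
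\begin{equation}\label{logn}
Lq+\min_{v\in U}\big[b\cdot\nabla q+\theta r\,(1-q)q\big]+\chi_n(1-q)=\theta\big(\rho+q(x_0)\big)q
\quad\text{in }\overline\Omega_n .
\end{equation}
\end{lemma}

\begin{proof}
For $z\in C^{1,1/2}(\overline\Omega_n)$ put $\bar z=\min(z^+,1)$ and
\[
G[z]=\bar z+\min_{v\in U}\big[b\cdot\nabla z+\theta r\,(1-\bar z)\bar z\big]+\chi_n(1-\bar z)-\theta\big(\rho+\bar z(x_0)\big)\bar z .
\]
Let $Tz$ be the solution $q$ of $q-Lq=G[z]$ with $\gamma^n\cdot\nabla q=0$ on $\partial\Omega_n$. By (F3),
\begin{equation}\label{T}
\|Tz\|_{C^{2,1/2}}\le C_n\big(1+\|z\|_{C^{1,1/2}}\big).
\end{equation}
So $T$ is compact on $C^{1,1/2}(\overline\Omega_n)$. It is continuous, by compactness in $C^2$ and the uniqueness in (F3).

Let $q=tTq$ with $0\le t\le1$, so that $q=Lq+tG[q]$. At a negative minimum, \eqref{ext} would give $q\ge t\chi_n\ge0$. At a maximum exceeding $1$, it would give $q\le tG[q]\le1$. Hence $0\le q\le1$. Now \eqref{T} and the interpolation inequality $\|q\|_{C^{1,1/2}}\le\varepsilon\|q\|_{C^{2,1/2}}+C_\varepsilon\|q\|_\infty$ bound $q$ independently of $t$.

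By (F4), $T$ has a fixed point $q$, and it solves \eqref{logn}. Since $\chi_n\not\equiv0$ in $\Omega_n$, we have $q\not\equiv0$. Since $Lq\le C_n(q+|\nabla q|)$, the strong maximum principle and Hopf's lemma, with \eqref{ext}, give $q>0$ on $\overline\Omega_n$.
\end{proof}

Call this solution $q_n$, and set
\[
\kappa_n=q_n(x_0)\in(0,1],\qquad u_n=q_n/\kappa_n .
\]
Then $u_n$ solves \eqref{log} with $\kappa=\kappa_n$ in $\Omega_n\cap B_n$, and $\gamma\cdot\nabla u_n=0$ on $\partial\Omega_n\cap B_n$.

To estimate $u_n$ near the edges, we regard $\gamma\cdot\nabla u_n$ as the solution of a Dirichlet problem and then integrate along $\gamma$. This device is familiar in the theory of oblique derivative problems; see \cite{Li}, and compare \cite{DL}.

\begin{lemma}\label{est}
Let $R>|x_0|$ and $p>d$. There is $C$ such that, for all large $n$,
\[
u_n+|\nabla u_n|\le C\ \text{ and }\ |\gamma\cdot\nabla u_n|\le C\delta_n^{1/2}\ \text{ in }\Omega_n\cap B_R,
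\qquad \|\nabla^2u_n\|_{L^p(\Omega_n\cap B_R)}\le C .
\]
\end{lemma}

\begin{proof}
We drop the index $n$, on which no constant depends. Put
\[
m=u+|\nabla u|,\qquad w=\gamma\cdot\nabla u,\qquad \alpha=1-\tfrac1{4p}.
\]
By \eqref{log} and (F1), $u\in W^{3,p}_{loc}(\Omega\cap B_{R+3})$. Since $0\le\kappa u\le1$, on this set
\begin{equation}\label{struct}
|Lu|\le Cm,\qquad |L\partial_ju|+|Lw|\le C(m+|\nabla^2u|).
\end{equation}
Let $\Phi_t$ be the flow of $-\gamma$. By \eqref{geo},
\begin{equation}\label{flow}
|\Phi_tx-x|\le t,\quad \delta(\Phi_tx)\ge ct\qquad(x\in\overline\Omega\cap B_{R+2},\ 0\le t\le1).
\end{equation}

\emph{Step 1: an interior bound.} By (F2), $|\nabla\ln u|\le C/\delta$ in $\Omega\cap B_{R+2}$. Integrate this along the segment $(1-t)x_0+tx$, on which $\delta\ge(1-t)\delta(x_0)+t\delta(x)$ by concavity. We obtain $\ln u(x)\le C+C\ln^+(1/\delta(x))$. Hence, for some constant $N\ge1$,
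\begin{equation}\label{poly}
m\le C\delta^{-N}\quad\text{in }\Omega\cap B_{R+2}.
\end{equation}

\emph{Step 2: a barrier for $w$.} Let $y\in\overline\Omega\cap B_{R+2}$ and $0<s\le c$, and suppose that $m\le k$ on $\Omega\cap B(y,4s)$. Put $\ell=\min(\delta,s)$. For $x\in\Omega\cap B(y,3s)$, the ball $B(x,\ell(x)/4)$ lies in $\Omega\cap B(y,4s)$, and $\ell$ is comparable to $\ell(x)$ on it. On this ball, (F1) applied to $u-u(x)$ gives $[\nabla^2u]_{x,\ell/8}\le Ck/\ell$. Applying (F1) to $\partial_ju$ on $B(x,\ell(x)/8)$ and using \eqref{struct}, we get
\begin{equation}\label{hess}
|\nabla^2u|+|Lw|\le Ck/\ell\quad\text{in }\Omega\cap B(y,3s).
\end{equation}
Given $z\in\Omega\cap B(y,2s)$ with $\delta(z)<s$, consider
\[
h(x)=Ak\,(\delta(x)/s)^\alpha+k\,|x-z|^2/s^2\quad\text{on }O=\{0<\delta<s\}\cap B(z,s).
\]
If $A\ge1$, then $h\ge|w|$ on $\partial O$, because $|w|\le k$, and $w=0$ where $\delta=0$. Since $\delta$ is concave and $|\nabla\delta|\ge c/\sqrt d$, there is $c'>0$ with
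\[
L(\delta/s)^\alpha\le-c'(\delta/s)^\alpha\delta^{-2}\le-c'/(s\delta)\quad\text{in }O.
\]
Both $|Lw|$ and $L(k|x-z|^2/s^2)$ are at most $Ck/(s\delta)$ in $O$. So $Lh\le-|Lw|$ for a large constant $A$, and the maximum principle gives $|w(z)|\le h(z)$. Thus $|w|\le Ak(\ell/s)^\alpha$ in $\Omega\cap B(y,2s)$, the case $\delta\ge s$ being trivial. By (F1) and \eqref{hess}, at every $x\in\Omega\cap B(y,s)$,
\begin{equation}\label{w}
|w|+\ell\,|\nabla w|+\ell^2[\nabla^2w]_{x,\ell/8}\le Ck(\ell/s)^\alpha .
\end{equation}

\emph{Step 3: the bound on $m$.} Let $y$ maximize $(R+2-|x|)^Nm(x)$ over $\overline\Omega\cap\overline B_{R+2}$. Step 2 applies with
\[
s=c\,\frac{R+2-|y|}{R+2},\qquad k=2^Nm(y).
\]
The $t$-derivatives of $u(\Phi_ty)$ and $\nabla u(\Phi_ty)$ are bounded by $|\nabla w(\Phi_ty)|+Ck$. By \eqref{flow} and \eqref{w}, this is at most $Cks^{-\alpha}t^{\alpha-1}$ for $0<t<s$. Hence, for $0<\varepsilon<1$,
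\[
m(y)\le m(\Phi_{\varepsilon s}y)+C2^N\varepsilon^\alpha m(y).
\]
Fix $\varepsilon$ with $C2^N\varepsilon^\alpha\le\frac12$. Then \eqref{flow} and \eqref{poly} give $s^Nm(y)\le C$. By the choice of $y$, we get $m\le C$ in $\Omega\cap B_{R+1}$.

\emph{Step 4: the remaining bounds.} Step 2 now applies with $s=c$ and $k=C$ at every point of $\Omega'=\Omega\cap B_{R+1/2}$. In particular $|w|\le C\delta^\alpha\le C\delta^{1/2}$ there. Moreover
\[
g:=|\gamma\cdot\nabla(\nabla^2u)|\le|\nabla^2w|+C(m+|\nabla^2u|)
\]
satisfies $[g]_{x,\ell/8}\le C\delta(x)^{\alpha-2}$ for $x\in\Omega'$. Covering $\Omega'$ by balls $B(x,\ell(x)/8)$ with bounded overlap, we obtain
\[
\int_{\Omega'}(\delta^\alpha g)^p\le C\int_{\Omega\cap B_{R+1}}\delta^{(2\alpha-2)p}
=C\int_{\Omega\cap B_{R+1}}\delta^{-1/2}\le C .
\]
The last bound follows from \eqref{geo} by integrating along lines parallel to $(1,\dots,1)$. Finally, integrate $\nabla^2u$ along the flow, whose Jacobian is bounded below. By \eqref{flow}, \eqref{hess} and Minkowski's inequality in $L^p(\Omega\cap B_R)$,
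\[
\|\nabla^2u\|_p\le\|(\nabla^2u)\circ\Phi_c\|_p+\int_0^c\|g\circ\Phi_t\|_p\,dt\le C+C\int_0^ct^{-\alpha}dt\le C.\qedhere
\]
\end{proof}

\begin{theorem}\label{limit}
Assume (A1) and (A2), and let $\rho\ge0$. Along a subsequence, $\kappa_n\to\kappa$ and $u_n\to u$, where $u$ is a positive solution of \eqref{log}, \eqref{bc} with $\kappa u\le1$, and $u\in W^{2,p}_{loc}(\overline D)$ for all $p<\infty$. Moreover $u_n(y_n)\to u(y)$ whenever $y_n\in\overline\Omega_n$ and $y_n\to y$.
\end{theorem}

\begin{proof}
By Lemma \ref{est}, along a subsequence $\kappa_n$ converges, and $u_n$ converges in $C^1_{loc}(D)$ and weakly in each $W^{2,p}_{loc}(D)$. The limit $u$ solves \eqref{log}, has $u(x_0)=1$ and $\kappa u\le1$, and inherits the bounds of the lemma on each $D\cap B_R$. In particular $|\gamma\cdot\nabla u|\le C\varphi^{1/2}$ there, which gives the boundary condition. Lemma \ref{mart} gives $u>0$ on $\overline D$. The last assertion holds because the $u_n$ are uniformly Lipschitz on the convex sets $\overline\Omega_n\cap B_R$.
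\end{proof}

\section{Optimal Control with Near Monotone Cost}

The near monotonicity and recurrence conditions are as follows.

\smallskip
\noindent{\bf (A3)} $\displaystyle\liminf_{|x|\to\infty}\ \min_{v\in U}r(x,v)>\beta$. In particular, $\beta<\infty$.

\smallskip
\noindent{\bf (A4)} Under every stationary Markov control and from every initial point, $X$ almost surely hits each nonempty open subset of $\overline D$.

\begin{remark}
In \cite{GKP}, (A3) is stated with the optimal value from one fixed initial point. That value is at least $\beta$, so their condition implies ours. Theorem \ref{main} shows that the two values coincide.
\end{remark}

\begin{theorem}\label{exist}
Assume (A1) and (A2), and let $\beta\le\rho<\infty$. Then $\kappa=0$ in Theorem \ref{limit}. Thus \eqref{hjb}, \eqref{bc} has a positive solution which belongs to $W^{2,p}_{loc}(\overline D)$ for all $p<\infty$.
\end{theorem}

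\begin{proof}
Suppose that $\kappa>0$, so that $u\le1/\kappa$. Since $\rho+\kappa>\beta$, there are $x$ and an admissible $v$ with $\rho^v(x)<\rho+\kappa$. On $[0,T]$, the local submartingale $Z$ of Lemma \ref{mart} is dominated by the integrable variable $\kappa^{-1}e^{\theta\int_0^Tr(X_t,v_t)dt}$. So it is a submartingale, and
\[
0<u(x)\le E^v_xZ_T\le\kappa^{-1}e^{-\theta(\rho+\kappa)T}E^v_x\Big[e^{\theta\int_0^Tr(X_t,v_t)\,dt}\Big].
\]
The right side tends to $0$ as $T\to\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For $\rho=\beta$, the problem \eqref{hjb}, \eqref{bc} has a solution $u$ with $\inf u>0$, which belongs to $W^{2,p}_{loc}(\overline D)$ for all $p<\infty$. Each of its minimizing selectors $v^*$ is optimal among all admissible controls: $\rho^{v^*}(x)=\beta$ for every $x\in\overline D$.
\item[(ii)] Assume also (A4). If $(\rho,u)$ solves \eqref{hjb}, \eqref{bc} with $u\ge0$ and $\rho\le\beta$, then $\rho=\beta$, and every minimizing selector for $u$ is optimal.
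\end{itemize}
\end{theorem}

\begin{proof}
First let $(\rho,u)$ be any solution with $\inf u>0$, and let $v^*$ be a minimizing selector. Lemma \ref{mart}, with $\kappa=0$, gives
\[
u(x)\ge E^{v^*}_xZ_T\ge(\inf u)\,e^{-\theta\rho T}E^{v^*}_x\Big[e^{\theta\int_0^Tr(X_t,v^*(X_t))\,dt}\Big].
\]
Hence $\beta\le\rho^{v^*}(x)\le\rho$ for all $x$. In both parts it therefore suffices to show that $\inf u>0$.

(i) Take the solution given by Theorem \ref{exist} for $\rho=\beta$, so that $\kappa_n\to0$. Let $y_n$ minimize $q_n$ over $\overline\Omega_n$. Then $0<q_n(y_n)\le\kappa_n$, and \eqref{ext} and \eqref{logn} give
\[
(1-\kappa_n)\min_{v\in U}r(y_n,v)\le\beta+\kappa_n .
\]
By (A3) the points $y_n$ stay bounded, so a subsequence converges to some $y\in\overline D$. Passing to the limit in $u_n\ge u_n(y_n)$ gives $u\ge u(y)>0$.

(ii) By (A3) there is $R$ such that $r\ge\rho$ outside $B_R$. Under a minimizing selector $v^*$, the hitting time $\tau$ of $\overline B_R$ is finite almost surely by (A4). Optional stopping for the nonnegative supermartingale $Z$ gives
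\[
u(x)\ge E^{v^*}_xZ_\tau\ge\min_{\overline D\cap\overline B_R}u>0.\qedhere
\]
\end{proof}

\begin{remark}
Part (ii) is the uniqueness of $\rho$ in \cite[Theorem 3.2]{GKP}. The restriction $\rho\le\beta$ is not written in that statement, but its proof treats only such $\rho$. It cannot be removed, since by Theorem \ref{exist} every $\rho>\beta$ also admits a positive solution. Under (A1)--(A4), the eigenvalues with a positive eigenfunction therefore form exactly the half-line $[\beta,\infty)$.
\end{remark}

\end{document}
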